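\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,geometry,hyperref}

\newcommand{\I}{\imath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[No Semidefinite Representation for the $3\times 3$ Hull]{The Convex Hull of $3\times 3$ Rank-One Hermitian Matrices with Nondegenerate Magnitude and Phase Bounds Has No Semidefinite Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Atamt\"urk and Oren described the convex hull of the $2\times2$ rank-one positive semidefinite Hermitian matrices with bounded diagonal entries and bounded phase. It is the semidefinite relaxation with two linear cuts added. We prove that the corresponding $3\times3$ hull has no semidefinite representation of any size, even with auxiliary variables. This holds whenever the phase bounds are strictly feasible and at least one diagonal entry is not fixed, however narrow the bounds are. The result extends to every network with strictly feasible phase bounds in which a bus of variable voltage magnitude lies on a cycle. We also give three convex constraints on two complex variables whose lifted convex hull has no semidefinite representation, so the two-constraint limit of the complex S-lemma cannot be overcome by a larger semidefinite program. The proofs rest on a new obstruction, which comes from a family of curves that acquires an isolated feasible point in the limit.
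\end{abstract}

\maketitle

\section{Introduction}

Quadratically constrained quadratic programs in complex variables are usually relaxed by replacing $xx^*$ with a Hermitian matrix $X=W+\I T$. In Alternating Current Optimal Power Flow (ACOPF), $x$ is the vector of bus voltages, and its magnitudes and phase differences are bounded. For a graph $G=(V,E)$, let $\J(G)$ be the set of partial matrices $\big((X_{ii})_{i\in V},(X_{ij})_{ij\in E}\big)$ that satisfy
\begin{subequations}\label{eq:J}
\begin{alignat}{2}
&L_{ii}\le W_{ii}\le U_{ii}, &\qquad& i\in V,\label{eq:mag}\\
&L_{ij}W_{ij}\le T_{ij}\le U_{ij}W_{ij},\quad W_{ij}\ge0, && ij\in E,\ i<j,\label{eq:phase}\\
&X=xx^*\ \text{ for some } x\in\C^V.\label{eq:rank}
\end{alignat}
\end{subequations}
All bounds are finite, with $L\le U$, $L_{ii}\ge0$ and $U_{ii}>0$. We call the phase bounds \emph{strictly feasible} if some $X=xx^*$ satisfies every inequality in \eqref{eq:phase} strictly. This is so, for example, if $L_{ij}<0<U_{ij}$ on every edge.

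When $G$ is a single edge, Chen, Atamt\"urk and Oren \cite{CAO} proved that $\conv\J(G)$ is obtained by relaxing \eqref{eq:rank} to $X\succeq0$ and adding two linear inequalities. These cuts drive their spatial branch-and-cut method. Closely related cuts appear in Coffrin et al.\ \cite{CHV}, and Xu et al.\ \cite{XLDL} extended the $2\times2$ description to more general sets of phases. The next case is the triangle. It is the smallest meshed network, and relaxations of larger networks are often assembled from short cycles or $3\times3$ submatrices \cite{KDS,HCV}. There are reasons to hope for an exact formulation. Without phase bounds, the semidefinite relaxation is exact for $3\times3$ matrices. For real variables, Anstreicher and Burer \cite{AB} give a semidefinite formulation of the lifted hull of a box of dimension up to three.

We show that no such formulation exists for the triangle. A set is \emph{semidefinite representable} (SDR) if it is an affine image of the intersection of a positive semidefinite cone with an affine subspace. The order of the cone and the coefficients are unrestricted.

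\begin{thm}\label{thm:main}
Suppose that the phase bounds are strictly feasible. Then $\conv\J(G)$ is not SDR in either of the following cases:
\begin{enumerate}
\item[(a)] some vertex $i$ with $L_{ii}<U_{ii}$ lies on a cycle of $G$;
\item[(b)] $G$ has a $K_4$ minor.
\end{enumerate}
\end{thm}

Thus, for $n\times n$ matrices with strictly feasible phase bounds and at least one magnitude that is not fixed, the hull is SDR if and only if $n\le2$. The hull theorem of \cite{CAO} is the last of its kind. For $n\ge4$ the condition on the magnitudes can be dropped. The case $n=3$ with all three magnitudes fixed is not decided here.

The first convex semialgebraic sets that are not SDR were found by Scheiderer \cite{Sch}. Later examples include sets of separable states \cite{Faw}, copositive cones of order at least five \cite{BKT}, and their analogues over symmetric cones \cite{Nis}. We use two ideas from this work. The first, from \cite{GPT,Sch,Faw}, is that a representation expresses all valid inequalities as sums of squares from one finite-dimensional space of semialgebraic functions. The second is due to Bodirsky, Kummer and Thom \cite{BKT}, whose work is closest to ours. They relate representability of the nonnegative polynomials with a given support to sums of squares after the variables are replaced by $d$th powers, for a fixed $d$.

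Two ingredients are new. One is a family of bivariate quartics, nonnegative on the quadrant, for which no fixed $d$ suffices. The other is a construction of these quartics from Hermitian \emph{quadratic} inequalities, by minimizing over an unconstrained phase and magnifying a corner of the feasible set.

Section~\ref{sec:hull} develops the obstruction and applies it to $3\times3$ and $4\times4$ matrices. Section~\ref{sec:networks} completes the proof of Theorem~\ref{thm:main} and draws consequences for branching. Section~\ref{sec:conclusion} lists what remains open. A lemma on Puiseux expansions is proved in the appendix.

\section{The Convex Hull Beyond Order Two}\label{sec:hull}

We use without further comment that SDR sets are closed under affine images, intersections, products, and convex hulls of finite unions \cite{HN,NS}.

\subsection{A Family of Nonnegative Quartics}

For $0\le a<1$ define
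\begin{equation}\label{eq:f}
\gamma_a(t):=(t+a)(t-2),\qquad
f_a(t,u):=\big(u-\gamma_a(t)\big)^2+\tfrac{a^2}{2}\,(t-1).
\end{equation}
Observe that
\begin{equation}\label{eq:margin}
-\gamma_a(t)\ge a\qquad\text{for }0\le t\le1.
\end{equation}
Hence $f_a\ge0$ on the quadrant $t,u\ge0$.

\begin{remark}
For $a>0$ the parabola $u=\gamma_a(t)$ meets the quadrant only where $t\ge2$, and $t-1$ is positive there. For $a=0$ it also contains the origin, where $t-1$ is negative. The next proof exploits this discontinuity. That degenerating curves can force sum-of-squares certificates to grow was observed in another setting by Scheiderer \cite{Sch1}.
\end{remark}

\begin{lemma}\label{lem:quartic}
For every integer $d\ge1$ there is an $a\in(0,1)$ such that $f_a(y^d,z^d)$ is not a sum of squares of real Laurent polynomials in $y,z$.
\end{lemma}

\begin{proof}
Suppose that $f_a(y^d,z^d)=\sum_j g_j^2$ for every $a\in(0,1)$, where the $g_j$ depend on $a$. Extreme terms in a sum of real squares cannot cancel. Applied to the lowest powers of $y$ and of $z$, this shows that the $g_j$ are polynomials. Applied to the weighted degree with $\deg y=1$ and $\deg z=2$, it shows that $\deg g_j\le2d$.

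Put $P_a:=z^d-\gamma_a(y^d)$. Let $\mu(y,z)$ be the vector of all monomials $y^iz^k$ with $i+2k\le2d$ and $k<d$. The only other monomial of weighted degree at most $2d$ is $z^d$. Each $g_j$ is therefore a constant multiple of $P_a$ plus a linear combination of the entries of $\mu$. Dividing by $a^2/2$, we obtain a real matrix $H_a\succeq0$ with
\begin{equation}\label{eq:curve}
y^d-1=\mu(y,z)^\top H_a\,\mu(y,z)\qquad\text{for all }(y,z)\in\C^2\text{ with }P_a(y,z)=0 .
\end{equation}

We claim that $H_a$ stays bounded as $a\to0$. Consider the real arc $y>2^{1/d}$, $z=\gamma_0(y^d)^{1/d}$. As $y\downarrow2^{1/d}$, the function $z$ vanishes to order exactly $1/d$. Nonzero terms $p_k(y)z^k$, with $p_k$ a polynomial and $0\le k<d$, thus have distinct orders of vanishing for distinct $k$. So the entries of $\mu$ are linearly independent on the arc, and there are points $(y_i,z_i)$ on it whose vectors $\mu(y_i,z_i)$ are the columns of an invertible matrix $B_0$. Let $B_a$ have the columns $\mu\big(y_i,\gamma_a(y_i^d)^{1/d}\big)$. Then $B_a\to B_0$. By \eqref{eq:curve}, the positive semidefinite matrix $B_a^\top H_aB_a$ has the constant diagonal entries $y_i^d-1$. This proves the claim.

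Let $H\succeq0$ be a limit point of $H_a$ as $a\to0$. Choose $z_a\in\C$ with $z_a^d=-2a$. Then $P_a(0,z_a)=0$ and $z_a\to0$. Evaluating \eqref{eq:curve} at $(0,z_a)$ and passing to the limit gives
\[
-1=\mu(0,0)^\top H\,\mu(0,0)\ge0,
\]
a contradiction.
\end{proof}

\subsection{An Obstruction to Semidefinite Representability}

We now show that the quartics $f_a$ cannot all arise by magnifying valid inequalities of an SDR set. The first lemma is known \cite{GPT,Sch,Faw}, and we include its short proof.

\begin{lemma}\label{lem:factor}
If a nonempty set $C$ is SDR, then there is a semialgebraic map $v:C\to\R^r$ such that every affine function $q\ge0$ on $C$ equals $v^\top Hv$ on $C$ for some $H\succeq0$.
\end{lemma}

\begin{proof}
Write $C=\{\pi(Y):Y\in\mathcal A,\ Y\succeq0\}$, with $\pi$ affine and $\mathcal A$ an affine space of symmetric matrices. After passing to a face of the cone, we may assume that $\mathcal A$ contains a positive definite matrix. By semidefinite duality there are $Z\succeq0$ and $\lambda\ge0$ with $q(\pi(Y))=\lambda+\langle Z,Y\rangle$ on $\mathcal A$. Choose a feasible preimage $Y(c)$ of each $c\in C$, semialgebraically in $c$ and independently of $q$. Then $q(c)=\lambda+\|Z^{1/2}Y(c)^{1/2}\|_F^2$. Let $v(c)$ consist of $1$ and the entries of $Y(c)^{1/2}$.
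\end{proof}

The second lemma is a form of the Abhyankar--Jung theorem. It is proved in Appendix~\ref{app:puiseux}.

\begin{lemma}\label{lem:puiseux}
Let $v:(0,\varepsilon)^2\times(-\varepsilon,\varepsilon)\to\R^r$ be semialgebraic. There are positive integers $d,k,N$ and a point $s_0\in(-\varepsilon,\varepsilon)$ such that
\[
(\alpha\beta)^N\,v\big(\alpha^d,\ \alpha^{kd}\beta^d,\ s\big)
\]
is given by a convergent real power series in $(\alpha,\beta,s-s_0)$ for all small $\alpha,\beta>0$ and all $s$ near $s_0$.
\end{lemma}

The third lemma passes to the limit in a sum of squares whose coefficients may be unbounded.

\begin{lemma}\label{lem:limit}
Let $\mathcal L$ be a vector space of real functions on a set $\Xi$. Suppose that for each $\xi\in\Xi$ the series
\[
v(\rho,\xi)=\sum_{j\ge-N}\rho^j\,v_j(\xi)\in\R^r
\]
converges for small $\rho>0$, where $N$ does not depend on $\xi$ and the entries of every $v_j$ lie in $\mathcal L$. Let $H_\rho\succeq0$. If $v(\rho,\xi)^\top H_\rho\,v(\rho,\xi)$ has a finite limit $F(\xi)$ as $\rho\downarrow0$ for every $\xi$, then $F$ is a sum of squares of elements of $\mathcal L$.
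\end{lemma}

\begin{proof}
Let $\mathcal O$ be the ring of convergent power series in $\rho$, which is a discrete valuation ring. The vectors $v(\cdot,\xi)$ generate a submodule of $\rho^{-N}\mathcal O^r$. This submodule is free of finite rank, and by Nakayama's lemma it has a basis of the form $v(\cdot,\xi_1),\dots,v(\cdot,\xi_p)$. Let $B(\rho)$ be the matrix with these columns. Then
\[
v(\rho,\xi)=B(\rho)\,c(\rho,\xi)\qquad\text{with }c(\cdot,\xi)\in\mathcal O^p .
\]
The matrix $B$ has a left inverse over the fraction field of $\mathcal O$, and this inverse does not depend on $\xi$. The entries of $c(0,\cdot)$ are therefore finite linear combinations of entries of the $v_j$, so they lie in $\mathcal L$.

The diagonal entries of $B(\rho)^\top H_\rho B(\rho)\succeq0$ tend to the numbers $F(\xi_i)$. Hence these matrices have a limit point $H\succeq0$. It follows that $F(\xi)=c(0,\xi)^\top H\,c(0,\xi)$ for every $\xi$.
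\end{proof}

\begin{proposition}\label{prop:obstruction}
Let $C$ be convex, and let $\varphi:(0,\varepsilon)^2\times(-\varepsilon,\varepsilon)\to C$ be semialgebraic. Suppose that for every $a\in(0,1)$, every integer $M\ge3$ and every $s_0\in(-\varepsilon,\varepsilon)$ there are
\begin{enumerate}
\item[(i)] affine functions $q_\eta$, nonnegative on $C$ for all small $\eta>0$, and
\item[(ii)] a real analytic function $\psi$ near the origin of $\R^3$, with $\psi(0)=s_0$,
\end{enumerate}
such that
\begin{equation}\label{eq:blowup}
\lim_{\eta\downarrow0}\ q_\eta\Big(\varphi\big(\eta t,\ \eta^Mu,\ \psi(\eta,\eta t,\eta^Mu)\big)\Big)=f_a(t,u)
\qquad\text{for all }t,u>0.
\end{equation}
Then $C$ is not SDR.
\end{proposition}

\begin{proof}
Suppose that $C$ is SDR, and let $v$ be the map of Lemma~\ref{lem:factor}. Apply Lemma~\ref{lem:puiseux} to $v\circ\varphi$ to obtain $d,k,N,s_0$. Set $M:=k+2$, take the $a$ given by Lemma~\ref{lem:quartic} for this $d$, and take the corresponding $q_\eta$ and $\psi$.

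In \eqref{eq:blowup} substitute $\eta=\rho^d$, $t=y^d$ and $u=z^d$, with $y,z>0$. The argument of $\varphi$ becomes $(\alpha^d,\alpha^{kd}\beta^d,s)$, where
\[
\alpha=\rho y,\qquad \beta=\rho^2zy^{-k},\qquad s=\psi\big(\rho^d,\rho^dy^d,\rho^{Md}z^d\big).
\]
Each of $\alpha$, $\beta$ and $s-s_0$ is a power series in $\rho$ without constant term, and its coefficients are Laurent polynomials in $y,z$. By Lemma~\ref{lem:puiseux}, the value of $v\circ\varphi$ at this point is a Laurent series in $\rho$ with a pole of order at most $3N$. Its coefficients are again Laurent polynomials in $y,z$, and for each $(y,z)$ it converges for small $\rho>0$.

By Lemma~\ref{lem:factor} we have $q_{\rho^d}=v^\top H_\rho v$ with $H_\rho\succeq0$. Lemma~\ref{lem:limit} and \eqref{eq:blowup} now show that $f_a(y^d,z^d)$ is a sum of squares of Laurent polynomials for $y,z>0$, and hence identically. This contradicts the choice of $a$.
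\end{proof}

\subsection{Valid Inequalities}

For $\zeta,w\in\C$ let $\nu(\zeta,w):=xx^*$, where $x=(1,\zeta,w)^\top$. Consider the sets
\begin{align*}
Z_1&:=\{(\zeta,w):\ |\zeta|=1,\ \im\zeta\ge0,\ |w|\le1\},\\
Z_2&:=\{(\zeta,w):\ |\zeta|\le1,\ \im\zeta\ge0,\ |w|=1\}.
\end{align*}

\begin{proposition}\label{prop:local}
Let $j\in\{1,2\}$, and let $\mathcal N$ be a neighborhood of $(1,1)$ relative to $Z_j$. No convex set $C$ with $\nu(\mathcal N)\subseteq C\subseteq\conv\nu(Z_j)$ is SDR.
\end{proposition}

\begin{proof}
We verify the hypothesis of Proposition~\ref{prop:obstruction}. Parametrize the unit circle, except for the point $-1$, by
\[
e(\tau):=\frac{1+\I\tau}{1-\I\tau}=1+\frac{2\I\tau-2\tau^2}{1+\tau^2},\qquad\tau\in\R .
\]
Fix $a\in(0,1)$, $M\ge3$ and $s_0$, and put $w_0:=e(s_0)$. In both cases the inequality has the form
\begin{equation}\label{eq:vi}
q_\eta:=\Lambda^2\,\big|w-w_0\,m(\zeta)\big|^2+\frac{a^2}{2}\Big(\frac{h(\zeta)}{\eta}-1\Big)\ \ge\ 0 .
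\end{equation}
Here $\Lambda>0$ and the complex affine function $m$ depend on $\eta$. The function $h$ is real affine and nonnegative on $Z_j$. Thus $q_\eta$ is a linear function of $\nu(\zeta,w)$. To prove it valid on $Z_j$, it suffices to show that the first term is at least $a^2/2$ wherever $h(\zeta)<\eta$.

In both cases $m$ will be analytic in $(\eta,\zeta)$ and identically $1$ at $\eta=0$. The chart $\varphi$ will express $\zeta$ as an analytic function of its first two arguments. The equation
\begin{equation}\label{eq:psi}
e(\psi)=w_0\,m(\zeta)/|m(\zeta)|
\end{equation}
then defines a function $\psi$ as required in (ii). This choice of phase aligns $w$ with $w_0m(\zeta)$, so it gives equality in
\begin{equation}\label{eq:align}
|w-w_0m(\zeta)|\ge\big|\,|w|-|m(\zeta)|\,\big| .
\end{equation}

\medskip\noindent\emph{Case 1: the set $Z_1$.}
Let $\varphi(t,u,s):=\nu\big(e(t),(1-u)e(s)\big)$. Its image lies in $\nu(\mathcal N)$ if $\varepsilon$ is small. Set
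\[
g(\zeta):=\frac{\big(1+\I(a-2)\eta\big)(1-\zeta)}{2\eta^2}-2a,\qquad m:=1-\eta^Mg,\qquad\Lambda:=\eta^{-M},
\]
and $h(\zeta):=\tfrac12(1-\re\zeta+\im\zeta)$. As $M\ge3$, the function $m$ is a polynomial in $(\eta,\zeta)$ and equals $1$ at $\eta=0$. At $\zeta=e(\eta t)$, with $t$ in a bounded set,
\[
\re g=\frac{t^2+(a-2)t}{1+\eta^2t^2}-2a=\gamma_a(t)+O(\eta^2),\qquad |g|=O(\eta^{-1}).
\]
Since $|m|=1-\eta^M\re g+O(\eta^{2M-2})$, we obtain
\begin{equation}\label{eq:case1}
\Lambda\big(|m(e(\eta t))|-1\big)=-\gamma_a(t)+O(\eta),
\end{equation}
uniformly for bounded $t$.

We have $h(-1)=1$, and $h(e(\tau))=(\tau+\tau^2)/(1+\tau^2)\ge\min\{\tau,1\}$ for $\tau\ge0$. So a point of $Z_1$ with $h(\zeta)<\eta<1$ has $\zeta=e(\eta t)$ with $0\le t<1$. As $|w|\le1$, relations \eqref{eq:align}, \eqref{eq:case1} and \eqref{eq:margin} give $\Lambda|w-w_0m|\ge a-O(\eta)$. Hence \eqref{eq:vi} is valid on $Z_1$ for small $\eta$.

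At the point appearing in \eqref{eq:blowup} we have $\zeta=e(\eta t)$ and $|w|=1-\eta^Mu$, with equality in \eqref{eq:align}. By \eqref{eq:case1}, the first term of $q_\eta$ tends to $(u-\gamma_a(t))^2$. Moreover $h(\zeta)/\eta\to t$. This proves \eqref{eq:blowup}.

\medskip\noindent\emph{Case 2: the set $Z_2$.}
Let $\varphi(t,u,s):=\nu\big((1-t)e(u),e(s)\big)$, again with $\varepsilon$ small. Set
\[
\kappa:=4\eta^{M-2},\qquad c:=\frac{(a-2)\eta}{2}+\frac{\I}{\kappa},\qquad R:=\sqrt{|c|^2+2a\eta^2},
\]
\[
m(\zeta):=\frac{\I(\zeta-1-c)}{R},\qquad\Lambda:=\frac{2R^2}{\eta^2},\qquad h(\zeta):=1-\re\zeta .
\]
The quantities $\kappa c$ and $\kappa R$ extend analytically to $\eta=0$, with values $\I$ and $1$. Hence $m$ is analytic in $(\eta,\zeta)$ and equals $1$ at $\eta=0$. In particular $m\to1$ uniformly on the unit disc. For $\zeta=1-\eta\tau+\I b$ with $\tau,b$ real, expanding the square gives
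\begin{equation}\label{eq:case2}
\Gamma:=\frac{R^2-|\zeta-1-c|^2}{\eta^2}=\frac{b}{2\eta^M}-\frac{b^2}{\eta^2}-\gamma_a(\tau),
\qquad
\Lambda\big(1-|m|\big)=\frac{2\Gamma}{1+|m|}.
\end{equation}

A point of $Z_2$ with $h(\zeta)<\eta$ has $0\le\tau<1$ and $0\le b\le1$. Once $2\eta^{M-2}\le1$, it follows from \eqref{eq:case2} and \eqref{eq:margin} that $\Gamma\ge a$. As $|w|=1$, inequality \eqref{eq:align} gives $\Lambda|w-w_0m|\ge2a/(1+|m|)$. The right-hand side tends to $a$ uniformly, so \eqref{eq:vi} is valid on $Z_2$ for small $\eta$.

At the point appearing in \eqref{eq:blowup} we have $\zeta=(1-\eta t)e(\eta^Mu)$. Thus $\tau\to t$ and $b/(2\eta^M)\to u$, and so $\Gamma\to u-\gamma_a(t)$. Equality holds in \eqref{eq:align}, and $h(\zeta)/\eta=\tau$. This proves \eqref{eq:blowup}.
\end{proof}

\subsubsection*{Comparison with the Complex S-Lemma}

Consider a subset of $\C^n$ defined by two inequalities $x^*Q_ix+\re(c_i^*x)+b_i\le0$. If its semidefinite relaxation is bounded, then the relaxation equals the convex hull of the lifted feasible points; see \cite{BE,HZ}. Indeed, the relaxation involves only three linear functionals, counting the normalization. The Hermitian matrices with range inside a given $r$-dimensional subspace form a real space of dimension $r^2$. An extreme point of rank $r$ therefore has $r^2\le3$, so $r=1$. The same count shows that the relaxation of \eqref{eq:mag} and \eqref{eq:rank} alone is exact for $3\times3$ matrices.

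With a third inequality, the standard relaxation is known to fail. We find that every semidefinite formulation can fail, even when the inequalities are convex.

\begin{corollary}\label{cor:three}
The set $\conv\{\nu(\zeta,w):\ |\zeta|^2\le1,\ |w|^2\le1,\ \im\zeta\ge0\}$ is not SDR.
\end{corollary}

\begin{proof}
Its intersection with the supporting hyperplane $X_{22}=1$ is $\conv\nu(Z_1)$.
\end{proof}

\subsection{Matrices of Order Three and Four}\label{subsec:34}

Constraint \eqref{eq:phase} says that $x_i\bar x_j$ lies in a closed sector $\Sigma_{ij}\subset\C$ with vertex $0$ and opening less than $\pi$. From now on we allow any such sectors, and we write $\Sigma_{ji}$ for the conjugate of $\Sigma_{ij}$. Dividing each $x_i$ by a nonzero constant keeps us in this class and changes $\J(G)$ by an invertible linear map. If the phase bounds are strictly feasible, we may therefore assume that
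\begin{equation}\label{eq:normal}
U_{ii}=1\ \text{ for all }i\in V,\qquad 1\in\operatorname{int}\Sigma_{ij}\ \text{ for all }ij\in E .
\end{equation}

\begin{proposition}\label{prop:34}
Suppose that the phase bounds are strictly feasible.
\begin{enumerate}
\item[(a)] If $L_{ii}<U_{ii}$ for some $i$, then $\conv\J(K_3)$ is not SDR.
\item[(b)] The set $\conv\J(K_4)$ is not SDR.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G=K_n$ with $n\in\{3,4\}$, and assume \eqref{eq:normal}. Each $\Sigma_{ij}$ corresponds to an interval of arguments $[\theta^-_{ij},\theta^+_{ij}]$ with $0$ in its interior. The polytope
\[
\{\theta\in\R^n:\ \theta_1=0,\ \ \theta^-_{ij}\le\theta_i-\theta_j\le\theta^+_{ij}\ \text{ for }i<j\}
\]
has dimension $n-1$, and its inequalities define distinct hyperplanes. At a point $\hat\theta$ in the relative interior of a facet, exactly one inequality is tight.

Divide each $x_i$ by $\exp(\I\hat\theta_i)$ and relabel the vertices. We may then assume that $\Sigma_{21}$ has the interval of arguments $[0,\omega]$ with $0<\omega<\pi$, and that the sectors of all other edges contain $1$ in their interiors. Two facts follow. Every feasible $x$ has $\im(x_2\bar x_1)\ge0$. Near the all-ones vector, this inequality is equivalent to the whole system of phase bounds.

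For (a), exchanging the labels $1$ and $2$ and conjugating $x$ preserves this description. So we may assume that $L_{33}<1$ or $L_{22}<1$. Put $\zeta=x_2/x_1$ and $w=x_3/x_1$, so that $xx^*=\nu(\zeta,w)$ when $|x_1|=1$.

\medskip\noindent\emph{Case 1: $L_{33}<1$.}
Let $C$ be the intersection of $\conv\J(K_3)$ with $X_{11}=X_{22}=1$. As $X_{ii}\le1$ is valid, $C$ is the convex hull of the feasible $xx^*$ with $|x_1|=|x_2|=1$. The corresponding pairs $(\zeta,w)$ lie in $Z_1$ and fill a relative neighborhood of $(1,1)$. By Proposition~\ref{prop:local}, $C$ is not SDR. Hence neither is $\conv\J(K_3)$.

\medskip\noindent\emph{Case 2: $L_{22}<1$.}
Intersect with $X_{11}=X_{33}=1$ instead, and argue in the same way with $Z_2$.

\medskip
For (b), intersect $\conv\J(K_4)$ with $X_{11}=\dots=X_{44}=1$. Then apply the linear map on matrices induced by $x\mapsto\big(x_1,x_2,\tfrac12(x_3+x_4)\big)$. The result is a convex hull of points $\nu(\zeta,w)$ with $(\zeta,w)\in Z_1$. The choice $x_1=1$, $x_3=\exp(\I(s+\phi))$, $x_4=\exp(\I(s-\phi))$, with $s$ and $\phi$ small, gives $w=\exp(\I s)\cos\phi$. So the pairs $(\zeta,w)$ fill a neighborhood of $(1,1)$ relative to $Z_1$, and Proposition~\ref{prop:local} applies.
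\end{proof}

\subsubsection*{Numerical Example}

Take three mutually adjacent buses, with voltage magnitudes in $[0.9,1.1]$ and phase differences of at most $30^\circ$. By Proposition~\ref{prop:34}, the lifted hull is not SDR. In the proof one may take $\hat\theta=(0,\pi/6,\pi/12)$, which corresponds to the voltage vector $\hat x_i=1.1\exp(\I\hat\theta_i)$.

Proposition~\ref{prop:local} needs only the feasible points near $\hat x$. The conclusion therefore persists if we add generation limits, line limits, or any other finite set of continuous inequalities that hold strictly at $\hat x$.

\section{Networks and Branching}\label{sec:networks}

\subsection{Meshed Networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:normal}, and suppose that $\conv\J(G)$ is SDR. We use two operations that preserve this property as well as \eqref{eq:normal}.

The first is restriction to a block $B$ of $G$. Every feasible vector on $B$ extends to $G$, as follows. If a vertex $j$ outside $B$ is connected to $B$ through the cut vertex $i\in B$, put $x_j=x_i/|x_i|$, or $x_j=1$ if $x_i=0$. On the other components of $G$ put $x_j=1$. All products on edges outside $B$ are then nonnegative real numbers, so the extension is feasible. Hence $\conv\J(B)$ is a projection of $\conv\J(G)$.

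The second is contraction. Partition the vertices into sets that induce connected subgraphs. Sum the valid inequalities $X_{ii}+X_{jj}-2W_{ij}\ge0$ over the edges inside the parts. The face on which the sum vanishes is generated by the feasible $x$ that are constant on each part. It is therefore affinely isomorphic to $\conv\J(G')$, where $G'$ is the contracted graph. The lower bound of a part is the largest $L_{ii}$ in it. The sector between two adjacent parts is the intersection of the sectors of the edges joining them, and it contains $1$ in its interior.

In case (a), let $B$ be a block containing a cycle through $i$. Then $B-i$ is connected and contains two neighbors of $i$. Take a spanning tree of $B-i$ and delete one edge of the path between these neighbors. The two resulting vertex sets and $\{i\}$ are connected and pairwise adjacent. Contracting them gives a triangle in which vertex $i$ still has $L_{ii}<U_{ii}$. This contradicts Proposition~\ref{prop:34}(a).

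In case (b), some block has a $K_4$ minor. Extend the four branch sets to a partition of that block into connected sets, and contract them. This contradicts Proposition~\ref{prop:34}(b).
\end{proof}

\subsection{Networks with at Most Four Buses}

For small networks, Theorem~\ref{thm:main} has a converse. It follows from the theorem of Anstreicher and Burer \cite{AB} that $\conv\{(r,rr^\top):r\in P\}$ is SDR for every box $P$ of dimension at most three.

\begin{corollary}
Suppose that $|V|\le4$, that $L_{ii}<U_{ii}$ for all $i$, and that the phase bounds are strictly feasible. Then $\conv\J(G)$ is SDR if and only if $G$ is a forest.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(a). For sufficiency, let $P=\prod_i[\sqrt{L_{ii}},\sqrt{U_{ii}}]$ and $\mathcal R=\conv\{rr^\top:r\in P\}$. Scaling $r$ up and down shows that $\mathcal R$ is generated by the facets of $P$. These have dimension at most three, so $\mathcal R$ is SDR.

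Let $D_{ij}$ be the convex hull of the unit vectors in $\Sigma_{ij}$. On a forest, the phases of the products $x_i\bar x_j$ can be chosen independently of each other and of the magnitudes. Hence $\conv\J(G)$ contains every point with $X_{ii}=r_i^2$ and $X_{ij}=r_ir_jd_{ij}$, where $r\in P$ and $d_{ij}\in D_{ij}$. Taking convex combinations over $r$ with the $d_{ij}$ fixed, we see that it contains
\[
\{X:\ X_{ii}=R_{ii}\text{ and }X_{ij}\in R_{ij}D_{ij}\text{ for some }R\in\mathcal R\}.
\]
This set is convex and contains $\J(G)$, so it equals the hull. The condition $X_{ij}\in R_{ij}D_{ij}$ consists of $|X_{ij}|\le R_{ij}$ and one linear inequality. Thus the hull is SDR.
\end{proof}

\subsection{Spatial Branching}

A finite search tree with a semidefinite relaxation at each leaf covers $\J(G)$ by finitely many SDR sets. No single such tree is exact for all objectives, whatever branching rules, cuts and bound tightening were used to build it.

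\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $R_1,\dots,R_p$ be SDR sets whose union contains $\J(G)$. Then there is a linear function $c$ with
\[
\min_{1\le k\le p}\ \inf_{X\in R_k}c(X)\ <\ \min_{X\in\J(G)}c(X).
\]
\end{corollary}

\begin{proof}
Otherwise, by separation, every $R_k$ lies in the compact convex set $\conv\J(G)$. Then $\conv\J(G)=\conv(R_1\cup\dots\cup R_p)$ is SDR, contrary to Theorem~\ref{thm:main}.
\end{proof}

In particular, no fixed level of the real or complex moment hierarchy \cite{JM} is exact for all linear objectives on the three-bus example above. The corollary concerns relaxations chosen before the objective. It does not rule out finite termination for a given objective.

\section{Conclusion}\label{sec:conclusion}

With strictly feasible phase bounds and at least one variable magnitude, exact semidefinite convexification of bounded rank-one Hermitian matrices ends at order two. The obstruction at order three is local, and it needs only one phase bound and one variable magnitude. Stronger cuts for triangles and cycles remain possible, but no finite collection of linear, second-order cone or semidefinite constraints can complete the description.

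Three cases are not settled by our arguments: the triangle with all magnitudes fixed, general trees with five or more vertices, and the hull of two complex variables subject only to bounds on their real and imaginary parts. We also make no claim about the size of approximate formulations.

\appendix

\section{Proof of Lemma~\ref{lem:puiseux}}\label{app:puiseux}

Each coordinate $v_l$ of $v$ satisfies an equation $F_l(t,u,s,v_l)=0$, where $F_l$ is a square-free real polynomial of positive degree in its last variable. Moreover, $v$ is continuous outside the zero set of some nonzero polynomial. For these facts on semialgebraic functions, and for the semialgebraic choice used in Lemma~\ref{lem:factor}, see \cite{BCR}. Let $\Delta(t,u,s)\ne0$ be the product of that polynomial with the leading coefficients and discriminants of all $F_l$ in the last variable.

Write $\Delta=\sum c_{ij}(s)t^iu^j$. Among the nonzero terms, let $(i_0,j_0)$ have the least $j$ and, subject to that, the least $i$. For an integer $k>i_0$,
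\[
\Delta(t,t^k\tilde u,s)=t^{i_0+kj_0}\,\tilde u^{j_0}\,\Delta_1(t,\tilde u,s),
\]
where $\Delta_1$ is a polynomial with $\Delta_1(0,0,s)=c_{i_0j_0}(s)$. Choose $s_0\in(-\varepsilon,\varepsilon)$ with $c_{i_0j_0}(s_0)\ne0$. Choose a small complex polydisc around $(0,0,s_0)$ on which $|\Delta_1|$ is bounded away from zero.

Over the part of this polydisc where $t\tilde u\ne0$, the roots of $F_l(t,t^k\tilde u,s,\cdot)$ are simple and form a finite unramified covering. The base has fundamental group $\mathbb Z^2$, generated by loops around $t=0$ and $\tilde u=0$. Let $d$ be a common multiple of the orders of all monodromy permutations. After the substitution $t=\alpha^d$, $\tilde u=\beta^d$, every root is a single-valued holomorphic function of $(\alpha,\beta,s)$ for $\alpha\beta\ne0$.

The leading coefficient of $F_l$ divides $\Delta$, so the roots are $O(1/|\Delta|)$. They are thus $O(|\alpha\beta|^{-N})$ for some $N\ge1$. By Riemann's extension theorem, their products with $(\alpha\beta)^N$ are holomorphic near $(0,0,s_0)$.

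Finally, consider the real region where $\alpha,\beta>0$ are small and $s$ is near $s_0$. It is connected, and $v_l(\alpha^d,\alpha^{kd}\beta^d,s)$ is continuous on it. As the roots are distinct there, $v_l$ coincides with one of them throughout the region. The resulting power series is real on an open subset of $\R^3$, so its coefficients are real. \qed

\end{document}
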